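# How Simple Must a Concept Be for simple-PAC Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Guijarro showed that, in a query learnable class, the concepts of size $l$ and Kolmogorov complexity at most $c\log l$ are learnable under the universal distribution. We determine how far this can be improved for classes that can be evaluated in polynomial time. Our main theorem is unconditional. If an algorithm uses $Q$ examples and learns, with error $\epsilon\ge 1/Q$, the concepts of complexity at most $\log Q+7\log\log(lQ)$, then it learns all large concepts of the class with error $2\epsilon$ and constant confidence. Hence, for inverse-polynomial error, any superlogarithmic bound on the complexity is as hard as no bound at all. For proper learning, the result of Castro and Guijarro extends beyond the logarithm if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. For examples of a fixed length $n\ge\log^2 l$ and small constant error, $O(l^{c+1+\gamma}/n)$ examples suffice for every $\gamma>0$. This is optimal up to $\gamma$ if exponentially secure pseudorandom functions exist.

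## 1 Introduction

In Valiant's PAC model [14] a learner must cope with every distribution on the examples. The simple-PAC model of Li and Vitányi [10] draws the examples from the universal distribution, which favours words of low Kolmogorov complexity. In the PACS model of Denis, D'Halluin and Gilleron [6], this complexity is measured conditionally on the target.

Positive results in the simple-PAC model typically assume that the target, or each of its parts, has logarithmic complexity. This is so for DNF [10], decision lists [2] and finite automata [13]. Castro and Guijarro [3] proved a general theorem of this kind. If a class is learnable with membership and equivalence queries, then its concepts $r$ with $K(r)\le c\log l(r)$ are simple-PAC learnable, where $l(r)$ is the size of $r$. Their proof passes through the PACS model. It draws enough examples to contain all the words used by the query algorithm, and it pays a factor $2^{K(r)}$ to remove the conditioning on $r$.

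Three improvements suggest themselves. One could admit targets of higher complexity, say $\log l\cdot\log\log l$. One could reduce the factor $2^{K(r)}$. Or one could avoid multiplying this factor by the number of queries. We give essentially matching upper and lower bounds for all three. We know of no earlier lower bound on simple-PAC learning in terms of the complexity of the target.

For the first two questions we prove a dichotomy that holds class by class and needs no complexity assumption. Let a class be evaluable in polynomial time. Either the whole class is learnable in polynomial time for each inverse-polynomial error, or it is hard for some such error. In the second case no superlogarithmic bound on $K(r)$ makes it learnable. Moreover, at that error and for every large $c$, the number of examples that polynomial-time learners need for complexity $c\log l$ has exponent exactly $c$. For proper learning, the second case contains a query learnable class if and only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For arbitrary efficient hypotheses, it contains one if there are one-way functions secure against polynomial-size circuits.

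The answer to the third question depends on the length of the examples. When the length is unrestricted, the number of queries can be dropped from the bound. When all examples have length $n\ge\log^2 l$, it can be replaced by $l^{1+\gamma}/n$. Assuming exponentially secure pseudorandom functions, we construct a class that is learnable with $O(l)$ membership queries and needs $l^{c+1}/(n\,\mathrm{polylog}\,l)$ examples in polynomial time. For polylogarithmic $n$, the simulation of [3] is then optimal up to a polylogarithmic factor.

Several ingredients are borrowed. The observation that the first bad input of an algorithm is simple is due to Li and Vitányi [11]. Here, being a bad target depends on an uncomputable distribution. We approximate that distribution as Chaitin [4] does with the halting probability, and the precision required determines the threshold. Our upper bounds read the target from the sample, a form of the collusion discussed by Parekh and Honavar [13]. For short examples they use Kopparty's method of decoding multiplicity codes [9]. Lower bounds on the sample size of efficient learners go back to Decatur, Goldreich and Ron [5].

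Section 2 fixes the definitions and Section 3 proves the dichotomy. Section 4 applies it to query learnable classes, and Section 5 treats examples of fixed length.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. Logarithms are in base 2, $\triangle$ is symmetric difference, and $K$ is prefix complexity for an arbitrary fixed universal machine (see [12]). The universal distribution, written $\mathbf m_\lambda$ in [3], is $\mathbf m(x)=\mu2^{-K(x)}$, where $\mu\ge1$ is the normalizing constant. We write $\mathbf m_n$ for $\mathbf m$ conditioned on $\Sigma^n$.

The Coding Theorem gives $\mathbf m(\Sigma^n)=O(2^{-K(n)})$. Since $K(x)\le K(n)+K(x|n)+O(1)$, it follows that

$$\mathbf m_n(x)\ge 2^{-K(x|n)-O(1)}\qquad\text{for all }x\in\Sigma^n. \tag{1}$$

A *representation class* is a set $\mathcal R\subseteq\Sigma^*$ in which each $r$ denotes a concept contained in $\Sigma^{\le|r|}$. We use $r$ also for the concept. We always assume that $r\in\mathcal R$ and $x\in r$ are decidable in polynomial time. A class of infinite languages with a length bound $n$, as in [3], is covered by appending $1^n$ to the representations.

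A *target* is a shortest representation of its concept, and its size is $l(r)=|r|$. The set of targets is decidable. Replacing a representation by the first equivalent target increases its complexity by $O(1)$ at most. We put

$$\mathcal R[g]=\{r\text{ a target}: K(r)\le g(l(r))\},\qquad \mathrm{simple}_c(\mathcal R)=\mathcal R[c\log],$$

where $c$ is a positive rational.

We consider two settings.

* In the *unrestricted setting*, which is that of Definition 2.3 in [3], the example distribution is $P=\mathbf m$. A learner may stop reading a long example, and long examples do not increase its time allowance.
* In the *fixed-length setting*, usual for Boolean classes, each $r$ specifies a length $n\le|r|$ and denotes a concept over $\Sigma^n$. The example distribution is $P=\mathbf m_n$, and the learner is given $n$.

In statements about both settings, read $n=0$ in the complexity bounds for the unrestricted one.

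A learner is a randomized algorithm that is given $l=l(r)$ and independent examples from $P$, labelled by $r$. On every sample it obeys a computable time bound. Its hypotheses come from a fixed representation class $\mathcal H$, and any other output counts as having error 1. It is *proper* if $\mathcal H=\mathcal R$.

**Definition 2.1** *A learner $(\epsilon,\delta)$-learns $r$ if, with probability at least $1-\delta$, its output $h$ satisfies $P(h\triangle r)\le\epsilon$. A set of targets is simple-PAC learnable if one learner, given $\epsilon$ and $\delta$, $(\epsilon,\delta)$-learns each of them in time polynomial in $l$, $1/\epsilon$ and $1/\delta$.*

When $\epsilon$ is a function of $l$, we say that a learner $(\epsilon,\delta)$-learns a set of targets if it does so for all members of sufficiently large size.

**Definition 2.2** *Let $a$ be a positive integer. The class $\mathcal R$ is $a$-hard (for $\mathcal H$) if no learner running in time polynomial in $l$ $(2l^{-a},1/2)$-learns the set of all its targets.*

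Confidence can be amplified by repeating a learner and testing its outputs. So a class that is $a$-hard for no $a$ has a polynomial-time learner for each inverse-polynomial error and failure probability.

We use Occam's bound [1]. Given $M$ hypotheses and $\epsilon^{-1}\ln(M/\delta)$ fresh examples, with probability at least $1-\delta$ every one of these hypotheses that is consistent with the examples has error at most $\epsilon$.

A class is *query learnable* if it is exactly and properly learnable in polynomial time with membership and equivalence queries. The result whose limits we study is the following.

**Theorem 2.3 ([3], Corollary 4.3)** *If $\mathcal R$ is query learnable, then $\mathrm{simple}_c(\mathcal R)$ is simple-PAC learnable for every $c$.*

## 3 From simple concepts to all concepts

We first show that about $j$ bits describe all but a $2^{-j}$ part of the example distribution.

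**Lemma 3.1** *In either setting, for every $j\ge1$ we can write*
$$P=(1-2^{-j})D+2^{-j}E,$$
*where $D$ and $E$ are distributions, $D$ is given by a finite table of rationals, and*
$$K(D,j\,|\,n)\le j+2\log j+2\log\log(n+2)+O(1).$$

**Proof** Let $X$ be $\Sigma^*$ or $\Sigma^n$, according to the setting, and let $Z=\sum_{x\in X}2^{-K(x)}$. Let $K_t(x)$ be the length of the shortest program of at most $t$ bits that prints $x$ within $t$ steps, or $\infty$ if there is none. The rationals $Z_t=\sum_{x\in X}2^{-K_t(x)}$ are computable and increase to $Z$.

Choose $e\ge0$ with $2^{-e-1}<Z\le2^{-e}$. Since $0^n\in X$, we have $e=O(\log(n+2))$. Let $b$ be the largest integer with $b2^{-e-j-1}<Z$. Then $b<2^{j+1}$ and
$$b2^{-e-j-1}\ge Z-2^{-e-j-1}\ge(1-2^{-j})Z.$$

From $n,j,e,b$ we can compute the first $t$ with $Z_t\ge b2^{-e-j-1}$, and then the table $D(x)=2^{-K_t(x)}/Z_t$ on $X$. For every $x\in X$,
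$$P(x)=2^{-K(x)}/Z\ge D(x)Z_t/Z\ge(1-2^{-j})D(x).$$
This gives the decomposition. For the complexity bound, use self-delimiting codes for $j$ and $e$, followed by $j+1$ bits for $b$. $\Box$

We can now prove the main theorem. It does not require the learner to be efficient.

**Theorem 3.2** *Consider either setting. Let $Q(l)$ be a computable positive integer function and $\epsilon(l)\ge1/Q(l)$ a computable rational function. Let $A$ be a learner for $\mathcal R$ that draws at most $Q(l)$ examples. Suppose that $A$ $(\epsilon,1/4)$-learns the set of targets $r$ with*
$$K(r|n)\le\log Q(l)+7\log\log\bigl(l\,Q(l)\bigr),\qquad l=l(r). \tag{2}$$
*Then $A$ $(2\epsilon,1/2)$-learns the set of all targets.*

**Proof** Suppose that $A$ fails to $(2\epsilon,1/2)$-learn arbitrarily large targets. Let $r_0$ be one of them, with size $l_0$ and example length $n$. Put
$$i=\lceil\log l_0\rceil,\qquad j=\lceil\log Q(l_0)\rceil+3,$$
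and take $D$ from Lemma 3.1.

Call a target $r$ of size $l$ *eligible* if it has the same $n$, and $\lceil\log l\rceil=i$, and $\lceil\log Q(l)\rceil+3=j$. For an eligible target we have $2^{-j}\le1/(8Q(l))$. This has two consequences.

(a) Samples of size $Q(l)$ from $P$ and from $D$ are at statistical distance at most $1/8$.

(b) For every $h$, $\;|P(h\triangle r)-D(h\triangle r)|\le\epsilon(l)/8$.

Call an eligible $r$ *bad* if, when $A$ receives examples drawn from $D$ and labelled by $r$, its output satisfies
$$\Pr\bigl[D(h\triangle r)>\tfrac32\epsilon(l)\bigr]>3/8.$$
By (a) and (b), $r_0$ is bad.

Given $D,j,i,n$, we can list the eligible targets and decide which of them are bad. Indeed, $D$ has finite support and $A$ has a computable time bound, so the probability above is a computable finite sum of rationals. Let $r_1$ be the first bad target, and let $l_1>l_0/2$ be its size. Then
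$$K(r_1|n)\le K(D,j|n)+2\log i+O(1)\le\log Q(l_1)+6\log\log\bigl(l_1Q(l_1)\bigr)+O(1).$$
So $r_1$ satisfies (2) when $l_0$ is large.

Now apply (a) and (b) to $r_1$. On examples drawn from $P$, the output of $A$ satisfies $P(h\triangle r_1)>\epsilon(l_1)$ with probability greater than $1/4$. As $l_1$ can be arbitrarily large, this contradicts the hypothesis. $\Box$

**Corollary 3.3** *Consider either setting, and let $g$ be any function with $g(l)/\log l\to\infty$. If $\mathcal R$ is $a$-hard for some $a$, then $\mathcal R[g]$ is not simple-PAC learnable with the same hypothesis class.*

**Proof** Suppose there is a simple-PAC learner for $\mathcal R[g]$, and run it with $\epsilon=l^{-a}$ and $\delta=1/4$. Let $Q(l)\ge l^a$ be a polynomial that bounds its sample size. A target satisfying (2) has $K(r)\le K(r|n)+K(n)+O(1)=O(\log l)$, so it belongs to $\mathcal R[g]$ when $l$ is large. By Theorem 3.2, $\mathcal R$ is not $a$-hard. $\Box$

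Within the logarithmic range, the same theorem determines the sample size up to a polylogarithmic factor.

**Theorem 3.4** *Consider the unrestricted setting, and let $c>a$.*

1. *For every $\mathcal R$, a proper polynomial-time learner $(l^{-a},1/4)$-learns $\mathrm{simple}_c(\mathcal R)$ from $O(l^c)$ examples.*
2. *If $\mathcal R$ is $a$-hard for $\mathcal H$, then every polynomial-time learner with hypotheses in $\mathcal H$ that $(l^{-a},1/4)$-learns $\mathrm{simple}_c(\mathcal R)$ draws $\Omega(l^c/\log^8l)$ examples for infinitely many $l$.*

**Proof** Part 1 is the collusion argument. The word $r$ itself has probability at least $l^{-c}$, so it occurs among $\lceil3l^c\rceil$ examples with probability at least $7/8$. Take as candidates the sampled words of length $l$ that belong to $\mathcal R$. Output a candidate consistent with $O(l^a\log l)$ fresh examples, and apply Occam's bound with $\delta=1/8$.

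For part 2, let $Q(l)=\lfloor l^c/\lceil\log l\rceil^8\rfloor$ for large $l$. Then $Q(l)\ge l^a$, and the right side of (2) is at most $c\log l-\log\log l+O(1)$. So all large targets satisfying (2) are in $\mathrm{simple}_c(\mathcal R)$. If the learner drew at most $Q(l)$ examples for all large $l$, Theorem 3.2 would contradict $a$-hardness. $\Box$

Thus the factor $2^{K(r)}$ in the simulation of [3] cannot be lowered to $2^{(1-\gamma)K(r)}\mathrm{poly}(l)$, with the polynomial independent of $c$, for any hard class.

## 4 Query learning vs. simple-PAC

In this section the setting is unrestricted. We show that query learnable classes can be hard. The construction uses the familiar device for separating adaptive from non-adaptive queries: the concept publishes an address and stores a secret at that address. We write $\langle i\rangle$ for the binary numeral of $i$.

The class $\mathcal W$ consists of the words $r=\varphi uw$ with $\varphi,u,w\in\Sigma^\lambda$ and $\lambda\ge8$, such that $\varphi$ encodes a CNF formula on at most $\lambda$ variables and $w$ satisfies it. The concept of $r$ consists of

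* the word $00\langle\lambda\rangle$,
* the words $01\langle i\rangle$ such that bit $i$ of $\varphi u$ is 1,
* the words $10u\langle i\rangle$ such that bit $i$ of $w$ is 1.

Membership queries recover first $\lambda$, then $\varphi u$, and then $w$. So $\mathcal W$ is query learnable, each concept has a single representation, and $l(r)=3\lambda$.

**Lemma 4.1** *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then $\mathcal W$ is 2-hard for proper learners.*

**Proof** Suppose that $A$ properly $(2l^{-2},1/2)$-learns $\mathcal W$ in time $T=\mathrm{poly}(\lambda)$. The words $00\langle\lambda\rangle$ and $01\langle i\rangle$, for $i\le2\lambda$, each have probability $\Omega(1/(\lambda\log^2\lambda))$. For large $\lambda$ this exceeds $2l^{-2}$. A successful hypothesis is therefore correct on all these words. So it has the same $\lambda$ and $\varphi$ as the target, and it contains a satisfying assignment of $\varphi$.

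Given a satisfiable $\varphi\in\Sigma^\lambda$, choose $u$ uniformly and draw $T$ words from $\mathbf m$ independently of $u$. Label the words that start with 0 according to $\lambda$, $\varphi$ and $u$. Label all others negative, and run $A$.

Fix any satisfying assignment $w$. The labels are correct for $\varphi uw$ unless a sampled word starts with $10u$, which has probability at most $T2^{-\lambda}$. So for large $\lambda$ we obtain a satisfying assignment with probability at least $1/3$.

The distribution of our random choices depends only on $\lambda$. After $2\lambda$ repetitions the failure probability is below $2^{-\lambda}$, so one sequence of choices works for all satisfiable $\varphi\in\Sigma^\lambda$. Only polynomially many bits of each word are read. Hardwiring these choices and checking the assignments obtained gives polynomial-size circuits for SAT. $\Box$

**Theorem 4.2** *In the unrestricted setting, and for proper learners, the following are equivalent.*

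1. $\mathrm{NP}\subseteq\mathrm{P/poly}$.
2. *Every representation class is simple-PAC learnable.*
3. *For every query learnable $\mathcal R$ there is $g$, with $g(l)/\log l\to\infty$, such that $\mathcal R[g]$ is simple-PAC learnable.*
4. *For every query learnable $\mathcal R$ there are $c>2$ and $\gamma>0$ such that $\mathrm{simple}_c(\mathcal R)$ can be $(l^{-2},1/4)$-learned in polynomial time from $O(l^{c-\gamma})$ examples.*

**Proof** Statement 2 implies 3. It also implies 4, by taking $c$ larger than the exponent of the sample size. Each of 3 and 4 implies 1: apply Corollary 3.3 or Theorem 3.4 to the class of Lemma 4.1.

Assume 1, and fix $\mathcal R$. By Occam's bound it suffices to find a representation of length at most $l$ that is consistent with $O((l+\log(1/\delta))/\epsilon)$ examples. Examples longer than $l$ are negative for all such representations and can be discarded. What remains is an NP search problem, whose instance we pad to a length $N=\mathrm{poly}(l,1/\epsilon,1/\delta)$.

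By 1, this problem has polynomial-size circuits. Let $C_N$ be the first shortest code of a circuit that solves it on all instances of length $N$. It is computable from $N$, so $\mathbf m(C_N)=\Omega(N^{-2})$. Hence $C_N$ occurs among $O(N^2\log(2/\delta))$ further examples with probability at least $1-\delta/2$. The learner tries as a circuit each sampled word within the polynomial length bound, and checks the answers. $\Box$

Under a cryptographic assumption the lower bounds hold for any hypotheses. One-way functions secure against polynomial-size circuits yield a *pseudorandom family* [7, 8]. This is a polynomial-time computable family $F_\kappa:\Sigma^\lambda\to\{0,1\}$, with $\kappa\in\Sigma^\lambda$, that polynomial-size oracle circuits distinguish from a random function with only negligible advantage.

**Theorem 4.3** *If such one-way functions exist, then some query learnable class is 2-hard for every hypothesis class. Corollary 3.3 and Theorem 3.4 therefore apply to it.*

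**Proof** Let $r=u\kappa$ with $u,\kappa\in\Sigma^\lambda$ and $\lambda\ge8$. Its concept contains $00\langle\lambda\rangle$, the words $01\langle i\rangle$ with $u_i=1$, the words $10u\langle i\rangle$ with $\kappa_i=1$, and the words $11z$ with $F_\kappa(z)=1$. The class is query learnable as before, and $l=2\lambda$.

Each word $11z$ with $z\in\Sigma^\lambda$ has probability $\Omega(2^{-\lambda}/(\lambda\log^2\lambda))$. So a hypothesis of error at most $2l^{-2}$ is wrong on an $o(1)$ fraction of these words.

Suppose a learner witnesses that the class is not 2-hard. Simulate it as in Lemma 4.1, but label the words $11z$ with an oracle. Accept if the hypothesis agrees with the oracle on at least $3/4$ of $\lambda$ uniformly chosen points $z$. With oracle $F_\kappa$ we accept with probability at least $1/2-o(1)$. With a random oracle we accept with probability $o(1)$, since with probability $1-o(1)$ the test points are distinct and new. Fixing the random choices gives a polynomial-size distinguisher, a contradiction. $\Box$

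## 5 Examples of fixed length

We turn to the fixed-length setting, where a target may be much longer than an example. Suppose that a deterministic algorithm learns $r$ with $p$ membership queries. Each queried word has complexity at most $K(r)+\log p+O(1)$. By (1), the simulation of [3] then learns $\mathrm{simple}_c(\mathcal R)$ from $O(l^c\,p\log p)$ examples. We show that, in the worst case, the factor that must accompany $l^c$ is essentially $l/n$.

The upper bound uses a decoding lemma. Its method is that of [9]. We include the proof because our field is too large to enumerate. For a polynomial $f$ over $\mathbb F_p$ and a fixed integer $s\ge1$, write
$$J_f(\xi)=\bigl(\xi,f(\xi),f'(\xi),\dots,f^{(s-1)}(\xi)\bigr).$$

**Lemma 5.1** *Let $w,d$ be positive integers, let $p>\max(s,w,d)$ be prime, and let $T\subseteq\mathbb F_p^{s+1}$ satisfy $|T|<w^{s+1}d$. In time $\mathrm{poly}(w,d,\log p)$ one can compute a list containing every $f$ of degree less than $d$ such that $J_f(\xi)\in T$ for at least $(s+1)wd$ values of $\xi$.*

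**Proof** By linear algebra, find a nonzero $G(X,Y_0,\dots,Y_{s-1})$ that vanishes on $T$ and has degree less than $wd$ in $X$ and less than $w$ in each $Y_i$. For any $U$ with these degree bounds, the polynomial $U[f]=U(X,f,\dots,f^{(s-1)})$ has degree less than $(s+1)wd$. Hence $G[f]=0$ for every $f$ as in the statement.

Starting with $G$, differentiate repeatedly with respect to the variable $Y_i$ of largest index that still occurs. Since $p>w$, this never gives zero. After at most $sw$ steps we reach a nonzero polynomial in $X$ alone. So, for our $f$, the sequence has consecutive members $U$ and $V=\partial U/\partial Y_i$ with $U[f]=0$ and $V[f]\ne0$. By the degree bound, some $\xi$ satisfies both $J_f(\xi)\in T$ and $V[f](\xi)\ne0$.

Write $f=\sum_e f_e(X-\xi)^e$. The tuple $J_f(\xi)$ determines $f_0,\dots,f_i$ and $V[f](\xi)$. Let $e\ge1$ with $i+e<d$, and let $\tilde f$ be the truncation of this expansion to degrees below $i+e$. As $U$ contains no variable beyond $Y_i$, Taylor expansion gives
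$$0=U[f]\equiv U[\tilde f]+V[f](\xi)\,\frac{(i+e)!}{e!}\,f_{i+e}\,(X-\xi)^e\pmod{(X-\xi)^{e+1}}.$$
The scalar multiplying $f_{i+e}$ is nonzero, so $f_{i+e}$ can be computed from the earlier coefficients. We obtain the list by trying every member of the sequence with every tuple of $T$. $\Box$

**Theorem 5.2** *Let $\mathcal R$ be any class in the fixed-length setting, and let $c,\gamma>0$. The targets with $K(r|n)\le c\log l+O(1)$ and $n\ge\log^2l$ can be properly $(\epsilon,1/4)$-learned in time $\mathrm{poly}(l,1/\epsilon)$ from*
$$O\bigl(l^{c+1+\gamma}/n+\epsilon^{-1}\log l\bigr)$$
*examples. In particular this holds for the members of $\mathrm{simple}_c(\mathcal R)$ with $n\ge\log^2l$.*

**Proof** Fix an integer $s\ge c/\gamma$. Let $b=\lfloor n/(s+2)\rfloor$, and let $p<2^b$ be the least prime above $2^{b-1}$. Cut $r$, padded with zeros, into $d=\lceil l/(b-1)\rceil=O(l/n)$ blocks of $b-1$ bits. Read the blocks as the coefficients of a polynomial $f$ over $\mathbb F_p$.

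For $\xi\in\mathbb F_p$, let $x_\xi\in\Sigma^n$ list $p$ and the entries of $J_f(\xi)$, using $b$ bits for each, followed by zeros. Then $K(x_\xi|n)\le K(r|n)+b+O(1)$. By (1), $\mathbf m_n(x_\xi)\ge\rho\,l^{-c}/p$ for a rational constant $\rho>0$.

Put $B=\lceil16l^c/\rho\rceil$, let $w$ be the least integer with $w^s>(s+1)B$, and put $t=(s+1)wd$. Draw $Bt$ examples. Note that
$$Bt<w^{s+1}d\qquad\text{and}\qquad Bt=O(l^{c+1+\gamma}/n).$$

Since $n\ge\log^2l$, we have $p\ge2t$ for large $l$. As long as fewer than $t$ distinct words $x_\xi$ have appeared, each example is a new one with probability at least $\rho\,l^{-c}/2$. The expected wait for $t$ of them is thus at most $Bt/8$. By Markov's inequality, the sample contains $t$ of them with probability at least $7/8$.

For each prime above $2^{b-1}$ that occurs in the first $b$ bits of an example, apply Lemma 5.1 to the valid tuples that accompany it. Decode the resulting polynomials into words of length $l$, and keep those in $\mathcal R$ with example length $n$. This gives polynomially many candidates, which include $r$ with probability at least $7/8$. Output one that is consistent with $O(\epsilon^{-1}\log l)$ fresh examples. $\Box$

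For the lower bound we need a stronger assumption than in Section 4. Call a polynomial-time computable family $F_\kappa:\Sigma^\lambda\to\{0,1\}$, with $\kappa\in\Sigma^\lambda$, *exponentially secure* if the following holds for some $0<\beta\le1$. For all large $\lambda$, no oracle circuit of size $2^{\beta\lambda}$ distinguishes $F_\kappa$, with $\kappa$ uniform, from a random function with advantage $1/4$.

Given such a family, we define a class $\mathcal V$. Let $2\log\lambda+8\le n\le\lambda$. A representation is $r=1^n0u\kappa$, with $u\in\Sigma^{\lfloor n/2\rfloor}$ and $\kappa\in\Sigma^\lambda$. Its concept consists of the following words of length $n$, where $i$ is written in binary in all the remaining positions:

* the words $00i$ such that bit $i$ of $u$ is 1,
* the words $01ui$ such that bit $i$ of $1^\lambda0\kappa$ is 1,
* the words $1z$ such that $F_\kappa(z0^{\lambda-n+1})=1$.

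With $O(\lambda)$ membership queries one recovers $u$, $\lambda$ and $\kappa$. So $\mathcal V$ is query learnable and representations are unique. The size $l$ depends only on $n$ and $\lambda$, and $\lambda\le l\le3\lambda$.

In Theorem 3.2 the part $E$ of the distribution was unlikely to be sampled at all. Now it may contribute a number of examples proportional to $\lambda/n$, and these may depend on the target in any way. We therefore look for a target that resists every choice of them.

Fix a polynomial-time learner $A$, a constant $c$, and a rational $0<\alpha\le\beta/50$. Let $\log^2\lambda\le n\le\lambda$ and $1\le j\le c\log\lambda$. Take $D$ from Lemma 3.1, and put
$$q=\lfloor\alpha2^j\lambda/n\rfloor,\qquad L=\lfloor8\alpha\lambda/n\rfloor.$$
Suppose that $A$ draws at most $q$ examples for these $n$ and $\lambda$.

Let $S$ be a sequence of $q$ words of length $n$, and let $\omega$ be the coin tosses of $A$. We say that $(S,\omega)$ *exposes* $r$ if we can replace at most $L$ words of $S$ so that $A$, run on the result labelled by $r$, outputs a hypothesis that is wrong on at most $1/8$ of the words $1z$. We call $r$ *safe* if it is exposed with probability at most $1/2$ when $S$ is drawn from $D^q$ and $\omega$ is uniform.

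**Lemma 5.3** *For all large $\lambda$, and all $n$ and $j$ as above, some target with parameters $n,\lambda$ is safe.*

**Proof** Suppose not. By averaging, some fixed $(S,\omega)$ exposes more than half of the pairs $(u,\kappa)$. The fraction of $u$ for which a word of $S$ starts with $01u$ is at most $q2^{-\lfloor n/2\rfloor}\le1/8$. So we can fix $u$ such that no word of $S$ starts with $01u$ and more than $3/8$ of the keys $\kappa$ give an exposed target.

We build a distinguisher with oracle $O$, where the oracle value of a word $1z$ means $O(z0^{\lambda-n+1})$.

1. Label the words of $S$ that start with $00$ according to $u$, those that start with $01$ negatively, and those that start with $1$ by the oracle.
2. For every way of replacing at most $L$ examples by arbitrary words with arbitrary labels, run $A$ with coins $\omega$. Keep the valid hypotheses.
3. Draw $8\lambda$ uniform words $1z$. Accept if some hypothesis disagrees with the oracle on at most a quarter of them.

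The number of runs is at most
$$(1+q2^{n+1})^L\le2^{3nL}\le2^{24\alpha\lambda}\le2^{\beta\lambda/2}.$$
So the distinguisher has size at most $2^{\beta\lambda}$ for large $\lambda$.

If $O=F_\kappa$, the labels in step 1 are correct. When the target is exposed, some hypothesis from step 2 is wrong on at most $1/8$ of the words $1z$, and it passes step 3 with probability $1-o(1)$. So the distinguisher accepts with probability at least $3/8-o(1)$.

Now let $O$ be random. With probability $1-o(1)$ the test words are distinct and lie outside $S$. Their oracle values are then uniform and independent of the hypotheses. By Hoeffding's inequality, each hypothesis passes with probability at most $e^{-\lambda}$. So the distinguisher accepts with probability at most $2^{\lambda/2}e^{-\lambda}+o(1)=o(1)$.

These estimates are uniform in $n$ and $j$. Fixing the test words by averaging gives a circuit that contradicts exponential security. $\Box$

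**Theorem 5.4** *Suppose that an exponentially secure family exists. Then the class $\mathcal V$ is learnable with $O(l)$ membership queries, and there are constants $\epsilon_0,C>0$ with the following property. For every $c>0$ and every hypothesis class, a polynomial-time learner that $(\epsilon_0,1/4)$-learns $\mathrm{simple}_c(\mathcal V)$ in the fixed-length setting draws at least*
$$\frac{l^{c+1}}{n\log^Cl}$$
*examples, whenever $\lambda$ is large, $n$ and $\lambda$ are powers of two, and $\log^2l\le n\le\lambda$.*

**Proof** By (1), there is $\rho_0>0$ such that $\mathbf m_n(x)\ge\rho_02^{-n}$ for all $n$ and all $x\in\Sigma^n$. Put $\epsilon_0=\rho_0/16$.

Let $j=\lfloor c\log\lambda-C_0\log\log\lambda\rfloor$, where $C_0$ is an absolute constant chosen below. Suppose that the learner $A$ draws at most $q=\lfloor\alpha2^j\lambda/n\rfloor$ examples.

Safety is decidable from $n,\lambda,D,j$. Let $r$ be the first safe target, which exists by Lemma 5.3. Since $n$ and $\lambda$ are powers of two, Lemma 3.1 gives
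$$K(r)\le K(n,\lambda)+K(D,j|n)+O(1)\le j+C_0\log\log\lambda\le c\log l$$
for a suitable $C_0$ and all large $\lambda$. So $r\in\mathrm{simple}_c(\mathcal V)$.

Generate a sample from $\mathbf m_n^q$ by drawing $S$ from $D^q$ and then replacing each word independently, with probability $2^{-j}$, by a word drawn from $E$. The expected number of replacements is at most $\alpha\lambda/n$. By Markov's inequality, it exceeds $L$ with probability at most $1/8$.

Hence, with probability at least $3/8$, the pair $(S,\omega)$ does not expose $r$ and at most $L$ words are replaced. In that event the output of $A$ is invalid or is wrong on more than $2^{n-4}$ words, so its error exceeds $\epsilon_0$. Thus $A$ does not $(\epsilon_0,1/4)$-learn $r$.

It follows that $A$ draws more than $q$ examples. This gives the bound with $C=C_0+1$. $\Box$

Under the assumption of Theorem 5.4, then, the optimal exponent of the sample size for $\mathrm{simple}_c(\mathcal V)$ at error $\epsilon_0$ and $n=\Theta(l^\theta)$, with $0<\theta\le1$, is exactly $c+1-\theta$. By Theorem 5.2, no class needs a larger exponent. For $n=\Theta(\log^2l)$, the bound $O(l^{c+1}\log l)$ given by the simulation of [3] is optimal up to a polylogarithmic factor.

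## 6 Conclusions and Further Work

The logarithm in the definition of a simple concept is forced. Up to lower-order terms and constant changes in error and confidence, a promise that $K(r)\le k$ can help a learner only when its sample size, or $1/\epsilon$, reaches $2^k$. With unrestricted examples, a sample of that size already contains the target. With examples of length $n\ge\log^2l$, a further factor of about $l/n$ suffices, and under an exponential cryptographic assumption it is necessary even for a query learnable class.

Corollary 3.3 concerns classes that are hard at some inverse-polynomial error. We have not settled the case of a class whose hardness appears only when $1/\epsilon$ is superpolynomial in $l$. Can such a class have $\mathcal R[g]$ simple-PAC learnable for a superlogarithmic $g$?

Two questions remain for examples of fixed length. Does Theorem 5.4 hold under ordinary one-way functions? Can the factor $l^\gamma$ in Theorem 5.2 be made polylogarithmic?
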